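# Sharp Lower Bounds for Density Estimation in Sobolev Spaces from Poisson Recapture Data with a Rough Unknown Bias

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lower Bound, Density Estimation, Biased Data, Unknown Biasing Function, Sobolev Spaces.

**Abstract.** Wang and Zhou bounded from below the $L_p$ risk of density estimation over balls of $W_r^N$ ($1\le r,p<\infty$, $N>1/r$) when the data are biased by a known function with $0<g_1\le g\le g_2$. We find how far their bound rises when $g$ is unknown and each of a known number $n$ of hidden individuals is recorded a Poisson number of times, with mean proportional to $g$. If only the bounds $g_1<g_2$ are known, we determine the minimax risk up to a constant factor; it decreases more slowly than every power of $n$. If $g$ has modulus of continuity of order $(\ln(1/\delta))^{-\beta}$, the powers of $n$ are those of Wang and Zhou with $2$ replaced by $2+1/\beta$. Their bound is the exact order if and only if the modulus is Hölder of some positive order.

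## Introduction

This paper concerns the estimation of the density $f$ of a hidden i.i.d. sample $X_1,\dots,X_n$ when a value $x$ is recorded at a rate proportional to $g(x)$. The usual model takes the records to be i.i.d. with density $gf/\mu$, where $\mu=Eg(X)$ and $g$ is known. In that model, assuming only $0<g_1\le g\le g_2$, Wang and Zhou [1] show that the $L_p$ risk over a ball of $W_r^N$ is at least of order $\Psi_n(2)$, where

$$\Psi_n(q):=\max\left\{n^{-\frac{N}{qN+1}},\ \Big(\frac{\ln n}{n}\Big)^{\frac{s+1/p}{qs+1}}\right\},\qquad s:=N-\frac1r>0 .$$

Their example, taken from [2], is the blood alcohol level of arrested drivers. There the chance of arrest is hardly known, and i.i.d. records reveal only $gf/\mu$. However, police records also show who was arrested more than once. We therefore use the truncated Poisson regression model of capture–recapture studies [3]: given the hidden sample, the value $X_l$ is recorded $K_l$ times, where

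$$K_l\sim\mathrm{Poisson}\big(t\,g(X_l)\big)\quad\text{independently},\qquad l=1,\dots,n. \tag{1}$$

The size $n$ and the observation time $t$ are known, $g$ is unknown, and values with $K_l=0$ are never seen. The mean measure of the records is still proportional to $gf$.

For direct data, the two zones of $\Psi_n(2)$ appear in Donoho, Johnstone, Kerkyacharian and Picard [4]. For known $g$, Wang, Wang and Zhou [5] attain these powers of $n$ by wavelet thresholding. For unknown $g$, Lloyd and Jones [6] use two samples from one finite population and compute the asymptotic bias and variance of kernel estimators. Das, Kennedy and Jewell [7] give efficiency bounds for the population size. In the related problem of estimating a support size, Wu and Yang [8] use Chebyshev polynomials and moment matching to find the risk up to a constant in the exponent. Polyanskiy and Wu [9] express the risk for affine functionals of a mixing law through a $\chi^2$ modulus.

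To our knowledge, no minimax rate for $f$ is known when $g$ is unknown and rough. We prove three results for model (1), over Sobolev balls whose radius is not too small.

- If only $g_1\le g\le g_2$ is known, Theorem 7 gives the risk up to a constant factor. For fixed $t$ it is
$$\exp\Big\{-\Big(\ln\frac{\sqrt{g_2}+\sqrt{g_1}}{\sqrt{g_2}-\sqrt{g_1}}+o(1)\Big)\frac{\ln n}{\ln\ln n}\Big\}.$$
- If $g$ also has modulus of continuity of order $(\ln(1/\delta))^{-\beta}$ and $t$ is fixed, the risk is $\Psi_n(2+1/\beta)\,n^{o(1)}$ (Theorem 8).
- For fixed $t$, the bound of [1] is the exact order if and only if the modulus is $O(\delta^\gamma)$ for some $\gamma>0$ (Theorem 9).

Lemmas 3 and 4 follow the polynomial method of [8]. We add an exponential factor which makes the variance of the estimator and the $\chi^2$ distance of the hypotheses match up to a constant, uniformly in the degree. Hiding a mixing law in a rough nuisance function is an idea used in [10]. Our estimator uses medians of means and the intersection of confidence intervals [11]. It depends on the parameters of the classes, and we do not study adaptation.

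## Preliminaries

Throughout, $N\in\mathbb N^+$, $1\le r,p<\infty$, $s=N-1/r>0$, $0<g_1<g_2<\infty$ and $0<t\le t_0$. As in [1], let

$$\mathcal F=\tilde W_r^N(A,L):=\{f\in W_r^N(\mathbb R): f\text{ is a density supported in an interval of length }A,\ \|f^{(N)}\|_r\le L\}.$$

We always assume that $\mathcal F$ contains a $C^\infty$ density $f_0$ with $\|f_0^{(N)}\|_r<L$, which is true when $L$ is large enough. By Taylor's formula, $f\le F:=LA^s$ for all $f\in\mathcal F$.

Let $\mathcal G$ be the set of Borel functions $g:\mathbb R\to[g_1,g_2]$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega>0$ elsewhere. Put

$$\mathcal G_\omega:=\{g\in\mathcal G:|g(x)-g(y)|\le\omega(|x-y|)\text{ for all }x,y\}.$$

Write $Z_l=(X_l,K_l)$ if $K_l\ge1$, and $Z_l=*$ otherwise. The $Z_l$ are i.i.d. and the records determine them up to order, so we take them as the data. For $\mathcal H\subset\mathcal G$, define

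$$R_n(\mathcal H):=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ g\in\mathcal H}E\|\hat f-f\|_p .$$

The positive constants $c,C,n_0$ may change from line to line. Unless stated otherwise, they depend only on $N,r,p,A,L,g_1,g_2,t_0$.

**Lemma 1 (Fano's lemma, [12])** Let $P_0,\dots,P_M$ be probability measures, $M\ge2$, and let $A_1,\dots,A_M$ be disjoint events. With KL denoting the Kullback–Leibler divergence,
$$\max_{1\le i\le M}P_i(A_i^c)\ge1-\frac{\max_i \mathrm{KL}(P_i,P_0)+\ln2}{\ln M}.$$

**Lemma 2 (Varshamov–Gilbert lemma, [12])** For $M\ge8$, there are at least $2^{M/8}$ points of $\{0,1\}^M$ whose pairwise Hamming distances are at least $M/8$.

For an interval $[a,b]$ with $0<a<b\le2t_0g_2$, we write

$$m=\frac{a+b}2,\quad d=\frac{b-a}2,\quad \sigma=\frac mb,\quad \rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\quad W_k=k!\Big(\frac{4b}{d^2\rho^2}\Big)^k .$$

Then $\rho+\rho^{-1}=2m/d$, so the Chebyshev polynomial $T_k$ satisfies $T_k(m/d)\ge\rho^k/2$. Since $d\rho=(\sqrt a+\sqrt b)^2/2$, we also have

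$$m/d\le\rho\le2b/d,\qquad k!\,b^{-k}\le W_k\le k!\,(16/b)^k. \tag{2}$$

Let $\mathrm{po}_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and let $E_\lambda$ refer to $K\sim\mathrm{Poisson}(\lambda)$. The next two lemmas show that reducing the bias to order $\rho^{-k}$ costs a factor $W_k$ in variance.

**Lemma 3** For every integer $k\ge0$ there is a function $u$ on $\{0,1,\dots\}$ with $u(0)=0$ such that, for all $\lambda\in[a,b]$,
$$|E_\lambda u(K)-1|\le2\rho^{-k},\qquad E_\lambda u(K)^2\le CW_k .$$

**Proof of Lemma 3:** For $k=0$ take $u=0$. Now let $k\ge1$. For a polynomial $P$, let $P^*(j)$ be obtained by replacing each power $y^i$ in $P(y)$ by $j(j-1)\cdots(j-i+1)$. Then $P^*(0)=P(0)$. Comparing coefficients in $E_y[(1+x)^K(1+x')^K]=e^{yx}e^{yx'}e^{yxx'}$ gives

$$E_yP^*(K)=P(y),\qquad E_yP^*(K)^2=\sum_iP^{(i)}(y)^2\,y^i/i! .$$

Take

$$P(y)=\frac{T_k((m-y/\sigma)/d)}{T_k(m/d)},\qquad v(j)=\sigma^jP^*(j),\qquad u=1-v .$$

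Then $u(0)=0$, and $|E_\lambda v(K)|=e^{-(1-\sigma)\lambda}|P(\sigma\lambda)|\le2\rho^{-k}$ on $[a,b]$.

Write $T_k(x)=\sum_iz_ix^i$ and $y_0=\sigma^2b=\sigma m$. For $\lambda\le b$,

$$E_\lambda v(K)^2\le\sum_j\frac{y_0^j}{j!}P^*(j)^2=e^{y_0}E_{y_0}P^*(K)^2=\frac{e^{y_0}}{T_k(m/d)^2}\sum_i i!\,z_i^2\Big(\frac b{d^2}\Big)^i .$$

Only the indices $i=k-2l$ occur, and

$$|z_{k-2l}|=2^{k-2l-1}\frac k{k-l}\binom{k-l}l\le\frac{2^{k-2l}k^l}{l!},\qquad (k-2l)!\le k!\,(e/k)^{2l}.$$

Using $d\le b/2$, we get

$$E_\lambda v(K)^2\le4e^bW_k\sum_l\frac{(ed^2/(4b))^{2l}}{l!^2}\le4e^{2b}W_k .$$

Finally $u^2\le2+2v^2$, and $1\le e^bW_k$ by (2). ∎

**Lemma 4** Let $b/a\le g_2/g_1$, and let $\nu$ be the law of $m-d\cos U$ with $U$ uniform on $[0,\pi]$. For every even $k\ge0$ there is a function $\phi$ on $[a,b]$ such that
$$\int\phi\,d\nu=1,\qquad|\phi|\le C\rho^k,\qquad\sum_{j\ge1}\frac{(\int \mathrm{po}_j\,\phi\,d\nu)^2}{\mathrm{po}_j(b)}\le\frac C{W_k}.$$

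**Proof of Lemma 4:** Let $d\Lambda=T_k((\lambda-m)/d)\,d\nu$. The moment $S_i=\int(\lambda-m)^i\,d\Lambda$ equals $(d/2)^i\binom il$ if $i=k+2l$ with $l\ge0$, and is zero otherwise. The expansion

$$\frac1{m-d\cos y}=\frac1{\sqrt{ab}}\Big(1+2\sum_{i\ge1}\rho^{-i}\cos iy\Big)$$

gives $\int\lambda^{-1}d\Lambda=\rho^{-k}/\sqrt{ab}$, because $k$ is even. The entire function $(e^{(1-\sigma)\lambda}-1)/\lambda$ has nonnegative Taylor coefficients at $m$, and all $S_i\ge0$. Hence

$$I:=\int\lambda^{-1}e^{(1-\sigma)\lambda}\,d\Lambda\ge\rho^{-k}/\sqrt{ab}.$$

Define $\phi(\lambda)=I^{-1}\lambda^{-1}e^{(1-\sigma)\lambda}T_k((\lambda-m)/d)$. The first two claims follow.

For the third, note that $\mathrm{po}_j(\lambda)/\lambda=\mathrm{po}_{j-1}(\lambda)/j$ and $j^2\mathrm{po}_j(b)\ge b\,\mathrm{po}_{j-1}(b)$. Moreover, by the choice of $\sigma$,

$$e^{(1-\sigma)(\lambda+\lambda')}\sum_{j\ge0}\frac{\mathrm{po}_j(\lambda)\mathrm{po}_j(\lambda')}{\mathrm{po}_j(b)}=e^{b-m^2/b}\,e^{(\lambda-m)(\lambda'-m)/b}.$$

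Integrating against $\Lambda\otimes\Lambda$, we see that the sum in the lemma is at most

$$\frac{e^b}{bI^2}\sum_i\frac{S_i^2}{i!\,b^i}\le ae^b\rho^{2k}\sum_{l\ge0}\Big(\frac{d^2}{4b}\Big)^{k+2l}\frac{(k+2l)!}{l!^2\,(k+l)!^2}.$$

Since $k!\,(k+2l)!/(k+l)!^2\le\binom{2l}l\le4^l$, this is at most
$$\frac{ae^b}{W_k}\sum_l\frac{(d^2/(2b))^{2l}}{l!^2}\le \frac{ae^{2b}}{W_k}.\qquad∎$$

Lemma 4 leads to a general lower bound.

**Lemma 5** Let $n\ge n_0$, $tg_1\le a<b\le tg_2$, $k$ even, $1/n\le h\le1$ and $0<\alpha\le\rho^{-k}$. Let $\mathcal H=\mathcal G$, or let $\mathcal H=\mathcal G_\omega$ with $b-a\le t\,\omega(n^{-5})$.

(i) If $\alpha\le h^N$ and $nh\alpha^2\le W_k$, then $R_n(\mathcal H)\ge c\alpha$.

(ii) If $\alpha\le h^s$ and $nh\alpha^2\le W_k\ln(1/h)$, then $R_n(\mathcal H)\ge c\alpha h^{1/p}$.

**Proof of Lemma 5:** Firstly, we construct the densities. Fix an interval $I_0$ on which $f_0\ge c_0>0$, and a function $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|_\infty=1$. Divide $I_0$ into $M=\lceil32/h\rceil$ equal intervals, and let $\psi_1,\dots,\psi_M$ be the copies of $\psi$, of height one, on these intervals. For a small constant $\kappa>0$, consider

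$$w=\kappa\alpha\sum_l\theta_l\psi_l,\qquad f_w=f_0+w .$$

In case (i), $\theta$ runs through the set of Lemma 2. In case (ii), it runs through the $M$ unit vectors. In both cases there are at least 16 hypotheses and $\|w^{(N)}\|_r\le C\kappa$. So for small $\kappa$ we have $f_w\in\mathcal F$ and $f_w\ge c_0/2$ on $I_0$. The $f_w$ are $2\eta$-separated in $L_p$, with $\eta=c\kappa\alpha$ in case (i) and $\eta=c\kappa\alpha h^{1/p}$ in case (ii).

Next, we consider an auxiliary model with random Poisson means. Let $\Pi=(\nu+\delta_b)/2$ and

$$\Pi_{w,x}=\Pi+\frac{w(x)}{f_w(x)}(\phi\nu-\Pi),$$

where $w/f_w=0$ outside $I_0$. Then $f_w(x)\Pi_{w,x}=f_0(x)\Pi+w(x)\phi\nu$. Since $|w\phi|\le C\kappa\le c_0/2$, each $\Pi_{w,x}$ is a probability measure on $[a,b]$.

Let $Q_w$ be the law of $Z$ when $X\sim f_w$, $\lambda\sim\Pi_{w,X}$ and $K\sim\mathrm{Poisson}(\lambda)$. Its density at $(x,j)$, $j\ge1$, is

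$$f_0(x)\int \mathrm{po}_j\,d\Pi+w(x)\int \mathrm{po}_j\,\phi\,d\nu .$$

As $\int w=0$, the mass of $*$ does not depend on $w$. The density of $Q_0$ is at least $c_0\,\mathrm{po}_j(b)/2$ on $I_0$. Therefore Lemma 4 gives

$$\mathrm{KL}(Q_w^n,Q_0^n)\le n\chi^2(Q_w,Q_0)\le Cn\|w\|_2^2/W_k .$$

This is at most $C\kappa^2M$ in case (i), and at most $C\kappa^2\ln M$ in case (ii). For small $\kappa$ it is at most a quarter of the logarithm of the number of hypotheses. By Lemma 1, for every estimator there is a $w$ with

$$Q_w^n(\|\hat f-f_w\|_p\ge\eta)\ge1/2. \tag{3}$$

Finally, we imitate $Q_w^n$ by a random biasing function. Let $x_i=in^{-3}$ for $i\in\mathbb Z$, and draw $\lambda_i\sim\Pi_{w,x_i}$ independently. Put $g=\lambda_i/t$ on $[x_i,x_{i+1}-n^{-5}]$, and interpolate linearly in the gaps. Then $g\in\mathcal G$ and

$$|g(x)-g(y)|\le t^{-1}(b-a)\min\{1,n^5|x-y|\}.$$

Since $\omega$ is concave and nondecreasing, $g\in\mathcal H$.

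With probability at least $1-C/n$, the points $X_l$ avoid the gaps and lie in different cells $[x_i,x_{i+1})$. Given such points, the means $tg(X_l)$ are independent, with laws $\Pi_{w,x}$ for points $x$ within $n^{-3}$ of $X_l$. The function $w/f_w$ has Lipschitz constant at most $C\alpha/h$, and $\phi\nu-\Pi$ has total variation at most $C\rho^k$. So each of these laws is within $Cn^{-3}/h\le Cn^{-2}$ of $\Pi_{w,X_l}$ in total variation.

Hence the law of the data under $(f_w,g)$, averaged over $g$, is within $C/n$ of $Q_w^n$ in total variation. By (3), for $n\ge n_0$ the risk at some pair $(f_w,g)$ is at least $\eta/4$. ∎

For the upper bounds, let $p\ge r$ and $1/n\le\varepsilon\le1$. Define

$$\alpha_i=2^i\varepsilon,\qquad h_i=\varepsilon^{1/N}2^{-i(p-r)/(Nr)},\qquad\tau_i=2^{ip}h_i=(\alpha_i/h_i^s)^r. \tag{4}$$

We have $\tau_0\le1$ and $2\tau_i\le\tau_{i+1}\le2^p\tau_i$. Let $J$ be the largest integer with $\tau_J\le1$. Then

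$$\alpha_J\le1,\qquad 2^J\le n,\qquad 2^{-(J+1)p}<\varepsilon^{1/N}. \tag{5}$$

**Lemma 6** Let $p\ge r$, $n\ge n_0$ and $D\ge1$. Let $u_i(x,j)$, $0\le i\le J$, be Borel functions with $u_i(x,0)=0$. There is an estimator $\hat f$, with values in $[0,F]$ and vanishing at distance more than 1 from the support of $f$, which has the following property. If $f\in\mathcal F$ and $g\in\mathcal G$ satisfy, for all $i\le J$ and all $x$,

$$\int_{x-h_i}^{x+h_i}\big|E_{tg(y)}u_i(y,K)-1\big|f(y)\,dy\le D\alpha_ih_i,\qquad E_{tg(x)}u_i(x,K)^2\le\frac{Dnh_i\alpha_i^2}{i+1}, \tag{6}$$

then $E\|\hat f-f\|_p\le C\varepsilon$, where $C$ depends also on $D$.

**Proof of Lemma 6:** Let $H$ be a bounded kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,N-1$. Put $H_i=h_i^{-1}H(\cdot/h_i)$. Let $V$ be the measure with density $|f^{(N)}|^r$, and let

$$B_i=\{x:V([x-h_i,x+h_i])>2^pL^r\tau_i\}.$$

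Since $2^p\tau_J>1$, the set $B_J$ is empty. For $x\notin B_i$, Taylor's formula, Hölder's inequality and (4) give

$$|H_i*f(x)-f(x)|\le Ch_i^s\,V([x-h_i,x+h_i])^{1/r}\le C\alpha_i .$$

Form $M_i=\lceil16Np^2\rceil(i+1)$ disjoint blocks of $\lfloor n/M_i\rfloor$ observations. This is possible for $n\ge n_0$ by (5). In each block, average $u_i(X_l,K_l)H_i(x-X_l)$, which is a function of $Z_l$ because $u_i(\cdot,0)=0$. By (6), each average has mean within $C\alpha_i$ of $H_i*f(x)$ and variance at most $C\alpha_i^2$.

Let $\tilde f_i(x)$ be the median of these averages, and let $I_i(x)=[\tilde f_i(x)-C_1\alpha_i,\ \tilde f_i(x)+C_1\alpha_i]$. For a large constant $C_1$, the inequalities of Chebyshev and Hoeffding give

$$P\big(f(x)\notin I_i(x)\big)\le1_{B_i}(x)+e^{-M_i/8}\le1_{B_i}(x)+2^{-2Np^2(i+1)}. \tag{7}$$

Starting from $[0,F]$, intersect successively with $I_J(x),I_{J-1}(x),\dots,I_0(x)$, stopping if the next intersection would be empty. Let $\hat f(x)$ be the smallest point of the last set. At distance more than 1 from the support of $f$, all the $\tilde f_i$ vanish, and so does $\hat f$.

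If $f(x)\in I_l(x)$ for all $l\ge i$, then $|\hat f(x)-f(x)|\le2C_1\alpha_i$. Hence

$$|\hat f(x)-f(x)|^p\le C\varepsilon^p+C\sum_{i<J}\alpha_i^p\,1\{f(x)\notin I_i(x)\}+F^p\,1\{f(x)\notin I_J(x)\}.$$

We integrate over an interval of length $A+2$ and use (5) and (7). This gives

$$E\|\hat f-f\|_p^p\le C\varepsilon^p\Big(1+\sum_{i<J}2^{ip}|B_i|\Big).$$

To bound the sum, take $i=J-1,\dots,0$ in turn. At stage $i$, choose a maximal family of intervals $[x-h_i,x+h_i]$ with $x\in B_i$, disjoint from each other and from those chosen before. Let $n_i$ be their number. Since $V(\mathbb R)\le L^r$, we have $\sum_in_i\tau_i\le1$.

The $h_i$ are nonincreasing, so every point of $B_i$ is within $2h_i$ of a centre chosen at some stage $l\ge i$. Thus $|B_i|\le4h_i\sum_{l\ge i}n_l$, and

$$\sum_{i<J}2^{ip}|B_i|\le4\sum_ln_l\sum_{i\le l}\tau_i\le8\sum_ln_l\tau_l\le8.\qquad∎$$

## Main results

All three theorems concern model (1), under the standing assumptions of the Preliminaries.

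**Theorem 7** Let
$$\rho_0=\frac{\sqrt{g_2}+\sqrt{g_1}}{\sqrt{g_2}-\sqrt{g_1}},\qquad B=\frac{16\,g_2\,\rho_0^{1/N}}{(g_2-g_1)^2},\qquad k_n=\max\{k\in\{0,1,\dots\}:\ k!\,(B/t)^k\le n\}.$$
Then for all $n\ge n_0$ and $0<t\le t_0$,
$$c\,\rho_0^{-k_n}\le R_n(\mathcal G)\le C\,\rho_0^{-k_n}.$$
In particular, $\ln R_n(\mathcal G)\sim-(\ln\rho_0)\ln n/\ln\ln n$ for fixed $t$. If $t=t_n\le t_0$, then $R_n(\mathcal G)\to0$ if and only if $t_n=n^{-o(1)}$.

This order does not depend on $r$ or $p$, so the two zones of [1] merge. A logarithmic modulus of continuity brings them back.

**Theorem 8** Fix $t$, and let $\omega$ be a modulus with
$$\lim_{\delta\to0}\frac{\ln(1/\omega(\delta))}{\ln\ln(1/\delta)}=\beta\in[0,\infty].$$
Then $R_n(\mathcal G_\omega)=n^{-\vartheta+o(1)}$, where $\vartheta=0$ if $\beta=0$, and otherwise
$$\vartheta=\min\left\{\frac{N}{(2+1/\beta)N+1},\ \frac{N-1/r+1/p}{(2+1/\beta)(N-1/r)+1}\right\}.$$

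**Theorem 9** Fix $t$, and let $\omega$ be any modulus. Then $R_n(\mathcal G_\omega)\ge c\,\Psi_n(2)$ for large $n$. Moreover, $R_n(\mathcal G_\omega)=O(\Psi_n(2))$ if and only if $\omega(\delta)=O(\delta^\gamma)$ as $\delta\to0$, for some $\gamma>0$.

In the upper bounds we may assume $p\ge r$. Indeed, the error of the estimator of Lemma 6 vanishes outside an interval of length $A+2$. So for $p<r$ its $L_p$ norm is at most a constant times its $L_r$ norm. Also, $\Psi_n(q)=n^{-N/(qN+1)}$ for $p\le r$ and large $n$.

**Proof of Theorem 7:** Take $[a,b]=[tg_1,tg_2]$. Then $\rho=\rho_0$ and

$$W_k\,\rho^{(2+1/N)k}=k!\,(B/t)^k. \tag{8}$$

Uniformly in $t\le t_0$ we have $k_n=o(\ln n)$, so $\rho^{-k_n-2}\ge1/n$ for $n\ge n_0$.

Firstly, we prove the lower bound. Let $k$ be the even number in $\{k_n+1,k_n+2\}$, and put $\alpha=\rho^{-k}$ and $h=\alpha^{1/N}$. By (8) and the maximality of $k_n$, we have $nh\alpha^2<W_k$. Lemma 5(i) gives $R_n(\mathcal G)\ge c\rho^{-k_n-2}$.

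Next, we prove the upper bound. Put $k=k_n$ and $\varepsilon=\rho^{-k}$. For $i\le J$, let $j$ be the integer with $\rho^j\le2^i<\rho^{j+1}$. Since $\alpha_i\le1$, we have $j\le k$. Let $u_i(x,\cdot)$ be the function of Lemma 3 of degree $k-j$. Its bias is at most $2\rho^{j-k}\le2\alpha_i$, which gives the first condition in (6).

By (4), (8) and (2),

$$nh_i\alpha_i^2\ge2^{-ip}\,n\varepsilon^{2+1/N}\ge2^{-ip}W_k,\qquad W_k\ge j!\,b^{-j}\,W_{k-j}.$$

Therefore

$$\frac{(i+1)W_{k-j}}{nh_i\alpha_i^2}\le\frac{2^{i(p+1)}b^j}{j!}\le\rho^{p+1}\exp(t_0g_2\rho^{p+1}).$$

This gives the second condition in (6), and Lemma 6 yields $R_n(\mathcal G)\le C\rho^{-k_n}$.

For fixed $t$, Stirling's formula gives $k_n\sim\ln n/\ln\ln n$. If $t_n=n^{-o(1)}$, then each fixed $k$ eventually satisfies $k!\,(B/t_n)^k\le n$, so $k_n\to\infty$. Conversely, if $k_n\to\infty$, then eventually $t_n^{-k_n}\le n$, so $t_n=n^{-o(1)}$. ∎

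**Proof of Theorems 8 and 9:** Firstly, we prove the lower bounds. We apply Lemma 5 with $b=tg_2$.

*Lower bounds in Theorem 9.* Fix an even $k$, and put $v_k=k!\,b^{-k}\le W_k$ and $\xi=s/(2s+2)$. In parts (i) and (ii) of Lemma 5 take, respectively,

$$h=\Big(\frac{v_k}n\Big)^{\frac1{2N+1}},\ \ \alpha=h^N,\qquad\text{and}\qquad h=\Big(\frac{v_k\ln n}{(2s+2)n}\Big)^{\frac1{2s+1}},\ \ \alpha=h^s .$$

For large $n$, the conditions on $nh\alpha^2$ hold and both values of $\alpha$ are at most $n^{-\xi}$. Suppose that $a\in[tg_1,b)$ can be chosen with $b-a\le t\,\omega(n^{-5})$ and $\rho^k\le n^\xi$. Then

$$R_n(\mathcal G_\omega)\ge c\,\min\Big\{v_k^{\frac N{2N+1}},\ v_k^{\frac{s+1/p}{2s+1}}\Big\}\,\Psi_n(2), \tag{9}$$

where $c$ does not depend on $k$. For $k=0$ such an $a$ always exists. This proves the first assertion of Theorem 9.

Now suppose that $\omega$ is not $O(\delta^\gamma)$ for any $\gamma>0$. By monotonicity, for each $\gamma>0$ we have $\omega(n^{-5})\ge n^{-\gamma}$ for infinitely many $n$. Take $\gamma=\xi/(k+1)$ and $a=b-tn^{-\gamma}$. By (2), $\rho^k\le(4g_2n^\gamma)^k\le n^\xi$ for large $n$. So for every even $k$, (9) holds for infinitely many $n$. Since $v_k\to\infty$,
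$$\limsup_{n\to\infty}R_n(\mathcal G_\omega)/\Psi_n(2)=\infty.$$

*Lower bound in Theorem 8.* For $\beta=\infty$, use (9) with $k=0$. For $\beta<\infty$, fix $\beta'>\beta$ and $2<q<2+1/\beta'$, and put $a=b(1-4(\ln n)^{-\beta'})$. Since $\omega(n^{-5})=(\ln n)^{-\beta+o(1)}$, this interval is allowed in Lemma 5 for large $n$. By (2), $\rho\le(\ln n)^{\beta'}$.

For $z\in\{N,s\}$, take $h=n^{-1/(qz+1)}$ and $\alpha=h^z$, so that $nh\alpha^2=\alpha^{2-q}$. Let $k$ be the largest even integer with $(\ln n)^{\beta'k}\le1/\alpha$. Then $\alpha\le\rho^{-k}$ and $k\sim\ln(1/\alpha)/(\beta'\ln\ln n)$. By Stirling's formula,

$$\ln W_k\ge\ln(k!\,b^{-k})\sim\frac1{\beta'}\ln\frac1\alpha .$$

Hence $W_k\ge\alpha^{2-q}$ for large $n$, and Lemma 5 gives

$$R_n(\mathcal G_\omega)\ge c\max\Big\{n^{-\frac N{qN+1}},\ n^{-\frac{s+1/p}{qs+1}}\Big\}.$$

It remains to let $\beta'\downarrow\beta$ and $q\uparrow2+1/\beta$.

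Next, we prove the upper bounds. Fix $q\ge2$ and take $\varepsilon=\Psi_n(q)$ in (4). From now on, $n$ is large and the constants may depend also on $t$, $\omega$ and $q$.

*The levels.* We claim that for some $\gamma_0>0$ and all $i\le J$,

$$\alpha_i\le n^{-2\gamma_0},\qquad nh_i\alpha_i^q\ge c\,(i+1). \tag{10}$$

Extend (4) to real $i$, and let $i_*\ge J$ solve $\tau_{i_*}=1$. Then $h_{i_*}=\varepsilon^{1/(s+1/p)}$ and $\alpha_{i_*}=h_{i_*}^s$. As $s>0$, the first inequality follows.

The function $G(i)=nh_i\alpha_i^q$ has the form $G(0)2^{\zeta i}$, where $\zeta$ does not depend on $n$. The choice of $\varepsilon$ gives $G(0)\ge1$ and $G(i_*)\ge\ln n$. If $\zeta>0$, then $G(i)\ge2^{\zeta i}\ge c(i+1)$. If $\zeta\le0$, then $G(i)\ge\ln n\ge c(J+1)$ by (5). This proves (10).

*A pilot estimate of $g$.* Divide $\mathbb R$ into cells of length $n^{-\gamma_0}$, and use only the first $\lfloor n/2\rfloor$ observations. Call a cell *active* if it contains at least $n^{\gamma_0}$ recorded individuals.

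Given $X=x$ and $K\ge1$, the probability of $K=1$ is $\Gamma(tg(x))$, where $\Gamma(\lambda)=\lambda/(e^\lambda-1)$. The function $\Gamma$ is bi-Lipschitz on $[tg_1,tg_2]$. In each active cell, choose $\hat\lambda\in[tg_1,tg_2]$ so that $\Gamma(\hat\lambda)$ is closest to the proportion of its recorded individuals that have $K_l=1$.

With probability at least $1-1/n$, uniformly over $\mathcal F\times\mathcal G_\omega$, both of the following hold.

(a) Throughout every active cell, $|\hat\lambda-tg(x)|\le\Delta_n:=C\big(\omega(n^{-\gamma_0})+n^{-\gamma_0/4}\big)$.

(b) The inactive cells have total $f$-mass at most $Cn^{2\gamma_0-1}$.

For (a), condition on the $X_l$ and on which of them are recorded. By Hoeffding's inequality, the proportion in an active cell differs from its mean by more than $n^{-\gamma_0/4}$ with probability at most $2\exp(-2n^{\gamma_0/2})$. For (b), the number recorded in a cell of mass at least $Cn^{\gamma_0-1}$ is binomial with mean at least $2n^{\gamma_0}$. So such a cell is inactive with probability at most $\exp(-n^{\gamma_0}/4)$. At most $An^{\gamma_0}+2$ cells have positive mass, and a union bound gives both claims.

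*The weights.* Suppose that $d\in[\Delta_n,tg_1/2]$ and integers $\ell_i\ge0$ satisfy, for all $i\le J$,

$$\Big(\frac d{tg_1}\Big)^{\ell_i}\le\alpha_i,\qquad \ell_i!\,\Big(\frac{16}{tg_1}\Big)^{\ell_i}\le C\alpha_i^{2-q}. \tag{11}$$

On an active cell, let $u_i(x,\cdot)$ be the function of Lemma 3 for the interval $[\hat\lambda-d,\hat\lambda+d]$ and the degree $\ell_i$. On an inactive cell, let $u_i=0$.

Assume (a) and (b). By (2) and (11), on active cells $u_i$ has bias at most $2\alpha_i$ and second moment at most $C\alpha_i^{2-q}$. Together with (10), this gives the second condition in (6). By (b) and (10), the inactive cells add at most

$$Cn^{2\gamma_0-1}\le\frac C{n\alpha_i}\le Ch_i\alpha_i$$

to the integral in (6). So the first condition holds as well.

We apply Lemma 6 to the remaining observations, conditionally on the first half. When (a) or (b) fails, the loss is still bounded by a constant. Therefore (11) implies

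$$R_n(\mathcal G_\omega)\le C\,\Psi_n(q)+C/n\le C\,\Psi_n(q).$$

*Upper bound in Theorem 9.* Let $\omega(\delta)=O(\delta^\gamma)$ and $q=2$. For a small $\gamma_1>0$ we may take $d=tg_1n^{-\gamma_1}$. The constant degree $\ell_i=\lceil1/\gamma_1\rceil$ satisfies (11), because $\alpha_i\ge1/n$.

*Upper bound in Theorem 8.* For $\beta=0$, use $\hat f=0$. For $\beta>0$, fix $q>2+1/\beta$, and then $\beta'\in(0,\beta)$ with $1/\beta'<q-2$. For large $n$ we may take

$$d=tg_1(\ln n)^{-\beta'},\qquad \ell_i=\Big\lceil\frac{\ln(1/\alpha_i)}{\beta'\ln\ln n}\Big\rceil .$$

The first inequality in (11) is immediate. Since $\ell_i=o(\ln n)$ uniformly in $i$, and $\alpha_i\le n^{-2\gamma_0}$,

$$\ell_i!\,\Big(\frac{16}{tg_1}\Big)^{\ell_i}\le(\ln n)^{\ell_i}\le\alpha_i^{-1/\beta'}\ln n\le\alpha_i^{2-q}.$$

So $R_n(\mathcal G_\omega)\le C\Psi_n(q)$ for every $q>2+1/\beta$, which completes the proof. ∎

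**Remark 10** The slower rates come from not knowing $g$. If $g\in\mathcal G$ is known and $t$ is fixed, the weights $u_i(x,j)=j/(tg(x))$ have mean one and bounded second moment. By (10) with $q=2$ and Lemma 6, the risk in model (1) is then $O(\Psi_n(2))$, however rough $g$ is.

**Remark 11** Suppose instead that exactly $n$ records are drawn from $X_1,\dots,X_n$ with replacement, with probabilities proportional to $g(X_l)$. The lower bounds above remain valid, with $t=t_0=2/g_1$. Indeed, model (1) then yields at least $n$ records except with probability at most $e^{-n/4}$. Given the hidden sample, $n$ of these records chosen at random have the required law. We do not claim the upper bounds for this scheme.
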